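# Online Gradient Checkpoint Search for Arbitrary Computation Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a deep network requires the tensors of the forward pass to be available again in the backward pass. Gradient checkpointing keeps some of them and recomputes the others, at the price of one extra forward pass. Existing optimal searches for checkpoints need the whole computation graph in advance. In this paper we give a randomized algorithm that selects checkpoints while the forward pass is running, on an arbitrary acyclic graph with $n$ tensors of arbitrary sizes. We assume that the backward pass reverses the forward order, and that the program releases each tensor right after its last forward use. The algorithm recomputes each tensor at most once. On every fixed graph, its expected peak memory is $O(\log\log n)$ times that of the best such schedule chosen with full knowledge of the graph. For polynomially bounded sizes, the total search time is almost linear.

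We also consider changing the order, still with one recomputation per tensor. Against schedules that may reorder the backward pass, every online algorithm loses a factor $\Omega(\sqrt{\log n/\log\log n})$. When the graph is known in advance, order and checkpoints can be chosen together, within $O(\log^{3/2}n)$ of optimal, in randomized polynomial time.

## 1. Introduction

The intermediate tensors of a deep network often occupy more memory than the device has. Gradient Checkpointing (GCP) addresses this without changing the gradient. A set of tensors, the Gradient Checkpoints (GCs), stays in memory after the forward pass. Every other tensor is recomputed once, when the backward pass needs it. The extra work is at most one forward pass, and the memory saved depends on the choice of GCs.

Feng and Huang [5] asked for the best choice on an Arbitrary Computation Graph (ACG). They gave a polynomial-time search over the GC sets that divide the graph into independent segments, each with one entry and one exit. Two obstacles remain. First, good GCs need not create such segments: Section 6.1 gives a graph where this restriction costs a factor $\Omega(n)$. Second, the search is a preprocessing step. If control flow depends on the data, the graph is known only after the forward pass, when most tensors have already been discarded.

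In this paper we remove both obstacles, at a doubly logarithmic cost in memory. **GCs can be selected online, on any computation graph, with expected peak memory $O(\log\log n)$ times the optimum.** The optimum ranges over all schedules that follow the execution order, reverse it in the backward pass, and recompute each tensor at most once. Our algorithm is such a schedule. It needs no memory budget and no estimate of $n$. It does need the program to release each tensor right after its last forward use.

The bound can also be stated without $n$. If optimal checkpointing reduces memory by a factor $\rho\ge4$, relative to the total size of all tensors, the algorithm loses only $O(\log\log\rho)$. The probability of a larger loss decays exponentially.

Some restriction on the order is necessary for this result. If the offline schedule may reorder the backward pass, the best online ratio is $\Omega(\sqrt{\log n/\log\log n})$. For graphs known in advance, we approximate the optimum over all orders within $O(\log^{3/2}n)$, again with one recomputation per tensor.

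## 2. Related Work

Early work treats chains. Griewank and Walther [6] give optimal schedules for identical steps. Chen et al. [4] obtain $O(\sqrt n)$ memory on uniform chains with one extra forward pass.

Other work treats general graphs that are known in advance. Feng and Huang [5] optimize over independent segments in time $O(n^2m+n^3\log n)$, where $m$ is the number of edges. Kusumoto et al. [12] optimize over sequences of lower sets, in exponential time in the worst case, and give a faster heuristic. Checkmate [8] uses integer programming. Kumar et al. [11] bound memory through treewidth, allowing many recomputations. He and Yu [7] use minimum cuts to choose saved tensors under operator fusion.

There are also methods for computations that are not known in advance. Stumm and Walther [16] handle time-stepping loops of unknown length. Siskind and Pearlmutter [15] apply divide-and-conquer checkpointing to arbitrary programs. The closest work is Dynamic Tensor Rematerialization (DTR) [10], which runs online on any graph. Its upper bound is for uniform chains. Its lower bound concerns the running time of deterministic eviction rules against a schedule that may reorder operations. None of these works proves a competitive ratio for peak memory on arbitrary graphs. Table 1 summarizes the comparison.

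**Table 1.** Guarantees of checkpoint searches.

| Approach | Online | Proved guarantee |
|---|---|---|
| Chen et al. [4] | no | $O(\sqrt n)$ memory on uniform chains |
| Feng and Huang [5] | no | optimal among independent-segment divisions |
| Kusumoto et al. [12] | no | optimal among lower-set divisions, in exponential time |
| DTR [10] | yes | $O(\sqrt n)$ memory and $O(n)$ operations on uniform chains |
| This paper | yes | expected ratio $O(\log\log n)$ on ACGs, in the model of Section 4 |

We borrow several ideas from other areas. Charging rent only while memory is overfull comes from Young's Landlord algorithm [17]. Our dyadic batches follow Bentley and Saxe [2]. Moving a cut toward the sink, so that it dominates other cuts, underlies Marx's important separators [13]. Section 6.3 extends the recursive ordering method of Ravi, Agrawal and Klein [14]. Jin et al. [9] note that recursive cutting gives ratio $O(\log^{3/2}n)$ when nothing is recomputed.

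## 3. Overview

Our algorithm holds two kinds of tensors. The GCs are permanent. The *active* tensors are those needed to rebuild the live tensors from the GCs. When the active set becomes too large, the algorithm cuts part of it off by choosing new GCs.

A minimum cut is paid for by a flow of equal value, and we charge that flow to the optimal GCs it passes through. The difficulty is that one optimal GC may be charged at each of logarithmically many scales. We therefore push the cut a random distance toward the live tensors. A tensor whose capacity is used to a fraction $r$ is then cut off with probability about $r$ or more. Each optimal GC is charged only a constant times its size in expectation, although the algorithm does not know which tensors are optimal GCs.

Section 4 gives the model and treats chains. Section 5 builds the components for ACGs and then the solver. Section 6 compares our model with segment methods and with reordering. Section 7 concludes.

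## 4. Linear Computation Graph (LCG)

We first fix notation for all graphs. A computation graph is a directed acyclic graph $G=(V,E)$ with $m$ edges. Its vertices $1,\dots,n$ are tensors, numbered in execution order. An edge $(u,v)$ means that $u$ is an input of $v$. Tensor $v$ has a positive integer size $w(v)$. We write $w(S)=\sum_{v\in S}w(v)$ and $W=w(V)$. Parameters, the network input and the bookkeeping of the search are stored separately and are not counted. Logarithms are base 2.

Let $\ell(u)$ be the last consumer of $u$, or $u$ itself if it has none. The tensors *live* at step $t$ are
$$F_t=\{u: u\le t\le \ell(u)\}.$$

**Definition 1 (Schedule).** A schedule evaluates $1,\dots,n$ and then performs backward steps $n,\dots,1$. At any time it may free a tensor or re-evaluate one, and each tensor may be re-evaluated at most once. An evaluation needs its inputs in memory. Backward step $t$ needs $t$ and its inputs in memory, and uses gradient buffers of total size $w(F_t)$. We denote by $M$ the smallest peak memory of any schedule.

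**Definition 2 (Online algorithm).** At step $t$, an online algorithm learns the size and inputs of $t$. After the step it learns which tensors the program releases, namely those with $\ell(u)=t$. It learns $n$ when the forward pass ends. The graph does not depend on the algorithm's random choices.

The last condition holds whenever recomputation is exact, since checkpointing then changes no value seen by the program.

On an LCG, that is, a path, the GCs divide the remaining tensors into runs. The objective of [5] is
$$w(C)+\max\{w(S): S\text{ is a run of }V\setminus C\}. \tag{1}$$
Suppose we know a number $L$ that bounds every size and both terms of (1) for some set $C^*$. Hold the arriving tensors in a window. When the window's size exceeds $L$, make its smallest tensor a GC and start a new window. Every completed window meets $C^*$, so the chosen GCs have size at most $L$. Every run lies in two windows, so it has size at most $4L$.

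This argument charges each member of $C^*$ once. On an ACG, a tensor can remain relevant after many cuts have been made, and the argument fails.

## 5. Arbitrary Computation Graph (ACG)

### 5.1 Active Set

The following sets take the place of the runs in (1).

**Definition 3 (Active set).** For $C\subseteq V$, the set $A_t(C)$ consists of the vertices that have a directed path to $F_t$ containing no vertex of $C$. Paths with one vertex are allowed. Put
$$\Phi(C)=w(C)+\max_t w(A_t(C)).$$

The set $A_t(C)$ is known at step $t$, and $F_t\subseteq C\cup A_t(C)$.

**Lemma 1.**

(a) $A_t(C)\subseteq A_{t-1}(C)\cup\{t\}$, and enlarging $C$ can only shrink $A_t(C)$.

(b) There is a set $C^*$ such that $w(C^*)$, every $w(A_t(C^*))$ and every $w(F_t)$ are at most $M$.

(c) If exactly $C$ is kept after the forward pass, the backward pass can be run with at most one evaluation of each tensor, holding exactly $C\cup A_t(C)$ at step $t$. Its peak memory, including buffers, is at most $2\Phi(C)$.

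*Proof.* (a) Consider a path from $u<t$ to $F_t$. If it ends before $t$, its last vertex is in $F_{t-1}$. If it ends at $t$, the preceding vertex is in $F_{t-1}$. The second claim is immediate.

(b) Take an optimal schedule, and let $C^*$ be the tensors in memory at the end of its forward pass. Then $w(C^*)\le M$, and the buffers give $w(F_t)\le M$.

Let $u_0\to\dots\to u_k\in F_t$ be a path avoiding $C^*$. Tensor $u_k$ is needed at backward step $\ell(u_k)\ge t$. So it is re-evaluated after the forward pass and before backward step $t$. That evaluation needs $u_{k-1}\notin C^*$, and by induction $u_0$ is re-evaluated in the same period. Now $u_0$ is needed at backward step $u_0\le t$ and cannot be evaluated again. Hence it is in memory at backward step $t$. This holds for all of $A_t(C^*)$.

(c) Before backward step $t$, evaluate the missing members of $A_t(C)$ in increasing order. Their inputs lie in $C\cup A_t(C)$. After the step, free $t$ unless it is in $C$. By (a), what remains lies in $C\cup A_{t-1}(C)$. A freed tensor is never needed again, and the buffers have size $w(F_t)\le\Phi(C)$. ∎

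A forward pass that knows $C$ need hold only tensors of $C\cup F_t$, so $M\le2\Phi(C)$ for every $C$. For the rest of Section 5, fix $C^*$ as in (b) and write $A_t^*=A_t(C^*)$.

### 5.2 Random Cut

For a set $Y$ of nodes in a network, $c(\delta Y)$ denotes the capacity of the arcs leaving $Y$.

**Lemma 2 (Random cut).** Consider an acyclic network with capacities $c(e)\in(0,\infty]$, a source $s$ with no entering arcs, a sink $z$ with no leaving arcs, and finite maximum flow value $\kappa$. Let $k\ge1$ be an integer. Using $k+1$ minimum-cost flow computations, we can find a maximum flow $f$ and a distribution on sets $Y$, with $s\in Y$ and $z\notin Y$, such that:

(i) $Y$ always contains the source side $Y_0$ of a minimum cut;

(ii) $\mathbb E\,c(\delta Y)\le(k+2)\kappa$;

(iii) every arc $e=(a,b)$ of finite capacity satisfies
$$f(e)\le c(e)\big(\Pr[a\in Y]+2^{-k}\big).$$

*Proof.* Compute a maximum flow $f_0$ and a minimum cut $Y_0$. For $i=1,\dots,k$, let $f_i$ minimize the *overflow*
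$$\sum_e\max\{0,\ f_i(e)-2^{-i}c(e)\}$$
among flows of value $\kappa$ with $0\le f_i\le\max\{f_{i-1},2^{-i}c\}$. The flow $f_{i-1}$ is feasible for this problem, and $f_i\le c$. Splitting each arc into parallel arcs of costs 0 and 1 makes it a minimum-cost flow problem.

Form an auxiliary graph. It contains $e$ when $f_i(e)<2^{-i}c(e)$, and the reverse of $e$ when $f_i(e)>0$. Let $Y_i$ be the set of nodes that cannot reach $z$ in this graph. Then $s\in Y_i$, since otherwise the maximum flow $f_i$ could be augmented. Every arc leaving $Y_i$ has $f_i(e)\ge2^{-i}c(e)$, and every arc entering $Y_i$ has zero flow. Therefore
$$c(\delta Y_i)\le2^i\kappa. \tag{2}$$

We claim that, for $e=(a,b)$,
$$f_i(e)>2^{-i}c(e)\quad\Longrightarrow\quad a\in Y_i. \tag{3}$$
Suppose instead that there is an auxiliary path $P$ from $a$ to $z$. By acyclicity and flow conservation, there is also a path $Q$ from $a$ to $z$ that starts with $e$ and carries positive flow throughout. Send a small amount along $P$ and cancel the same amount along $Q$. The flow value is unchanged. Only arcs with positive flow decrease, and only arcs strictly below $2^{-i}c$ increase. So the new flow is feasible, no overflow increases, and the overflow on $e$ decreases. This contradicts the choice of $f_i$.

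Choose $I\in\{1,\dots,k\}$ with $\Pr[I\ge i]=2^{1-i}$. Set $Y=Y_0\cup Y_I$ and $f=f_k$. Then (i) holds. Since $\mathbb E\,2^I=k+1$, (2) gives (ii).

For (iii), let $r=f(e)/c(e)$. We may assume $r>2^{-k}$, so $2^{-i}<r\le2^{1-i}$ for some $1\le i\le k$. For each $i'$ with $i\le i'\le k$, the constraints give $f_k\le\max\{f_{i'},2^{-i'}c\}$. Hence $f_{i'}(e)>2^{-i'}c(e)$, and $a\in Y_{i'}$ by (3). Thus $\Pr[a\in Y]\ge\Pr[I\ge i]\ge r$. ∎

We apply the lemma to the active set $A=A_t(C)$.

**Definition 4 (Round).** A round takes a nonempty *batch* $B\subseteq A$, a *price* $p>0$ and an integer $k\ge1$. Its *region* is $R=\{v\in A:v\ge\min B\}$. Build a network with these arcs:

- $v^-\to v^+$ of capacity $w(v)$, for $v\in R$;
- $u^+\to v^-$ of infinite capacity, for each edge $(u,v)$ inside $R$;
- $s\to u^-$ of capacity $p\,w(u)$, for $u\in B$;
- $v^+\to z$ of infinite capacity, for $v\in R\cap F_t$.

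Draw $Y$ by Lemma 2, and let $X=\{v:v^-\in Y,\ v^+\notin Y\}$. If $w(X)>w(F_t)$, replace $X$ by $F_t\cap A$. Add $X$ to $C$. The members of $B$ that are still active are the *survivors*.

Write $f(v)$ for the flow on $v^-\to v^+$, with $f(v)=0$ outside $R$.

**Lemma 3.** Every round satisfies the following.

(a) $\kappa\le\min\{M,\,p\,w(B)\}$ and $w(X)\le\min\{M,\,c(\delta Y)\}$.

(b) Every $v$ with $v^-\in Y$ ceases to be active.

(c) The survivors have total size at most $\kappa/p$. If $p=2$, there are none.

(d) $\kappa\le\sum_{v\in C^*}f(v)+p\,w(B\cap A_t^*)$.

*Proof.* (a) The source arcs form a cut, and so do the arcs $v^-\to v^+$ with $v\in R\cap F_t$. The bounds on $X$ follow from its definition and $w(F_t)\le M$.

(b) If $X$ was replaced, the active set becomes empty. Otherwise, take a path from $v$ to $F_t$ avoiding the old $C$. It lies in $R$ and gives a network path from $v^-\in Y$ to $z\notin Y$. By (ii), this path leaves $Y$ on an arc of finite capacity. So it meets $X$.

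(c) By (b), a survivor $u$ has $u^-\notin Y_0$. Its source arc is therefore in the minimum cut, which gives the bound. If $p=2$, adding $u^-$ to $Y_0$ would save $2w(u)$ and cost at most $w(u)$, which is impossible.

(d) Decompose $f$ into paths. A path that avoids $C^*$ starts with the source arc of a vertex in $B\cap A_t^*$. ∎

### 5.3 Alarm Clock and Online ACG Solver

It remains to choose the batches. We use a clock $\tau$ that advances only when the active set is too large. For each *level* $j\ge0$, put
$$p_j=2^{1-j},\qquad k_j=1+\lceil2\log(j+2)\rceil .$$
Let $\beta(v)$ be the clock value when $v$ is created. Put $J(v)=1+\lceil2\log v\rceil$, so that $p_{J(v)}\le1/v^2$. For each level $0\le j\le J(v)$, tensor $v$ sets an *alarm* at clock value
$$p_j\big(\lfloor\beta(v)/p_j\rfloor+2\big)\ \in\ \big(\beta(v)+p_j,\ \beta(v)+2p_j\big]. \tag{4}$$

**Algorithm 1: Online ACG Solver.**

Start with $C=\emptyset$, $K=0$ and $\tau=0$. Throughout, $A$ means $A_t(C)$ for the current $t$ and $C$. When a tensor leaves $A$, cancel its alarms, and free it unless it is in $C$.

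1. For $t=1,2,\dots$, evaluate $t$ and set its alarms. Then, while $w(A)>K$:
   - Choose an earliest pending alarm, breaking ties by level. Let $j$ be its level, and advance $\tau$ to its time.
   - Let $B$ be the tensors with a pending level-$j$ alarm at time $\tau$. Cancel these alarms.
   - Run a round with $B$, $p_j$ and $k_j$. Add its flow value $\kappa$ to $K$.
2. When the forward pass ends, keep only $C$ and run the backward pass of Lemma 1(c).

By Lemma 1(a), a tensor that leaves $A$ never returns. Hence $C\cup A$ is always in memory during the forward pass, and it contains the inputs of the next operation. By Lemma 3(c), every active tensor has a pending level-0 alarm whenever the loop condition is tested. So the loop can always proceed. It terminates because each round cancels an alarm. The clock never passes a pending alarm.

**Lemma 4.** Each tensor lies in the region of at most three rounds of each level.

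*Proof.* No two rounds have the same level and clock value. The first cancels all such alarms, and tensors created later set strictly later alarms. Suppose $v$ lies in the region of a level-$j$ round, and let $u=\min B\le v$. By (4),
$$\beta(v)\le\tau\le\beta(u)+2p_j\le\beta(v)+2p_j .$$
Since $\tau$ is a multiple of $p_j$, it has at most three possible values. ∎

From now on, $C$ and $K$ denote the final values, and a subscript $r$ refers to round $r$. That round occurs at step $t(r)$ and has level $j(r)$. The total flow through the optimal GCs is
$$D=\sum_r\sum_{v\in C^*}f_r(v).$$

**Lemma 5.** For every outcome of the random choices, $K\le43M+2D$.

*Proof.* We may assume $K\ge16M$. Consider the first round after which the counter is at least $16M$, and let $t_0$ be its step. By Lemma 3(a), the counter is then at most $17M$. Call the subsequent rounds *late*. Let $\Delta_r$ be the clock advance at the start of round $r$, and put $T=\sum_{r\text{ late}}\Delta_r$.

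We first bound $T$. Let $L(v)$ be the total clock advance while $v$ is active. Each late round starts with $w(A)>16M$, so
$$16MT\le\sum_vw(v)L(v).$$
Fix $v$. Let $q\le J(v)$ be the largest level such that $v$ is never a survivor of a level-$q$ round. Level 0 has this property, so $q$ exists. The level-$q$ alarm of $v$ is pending during every clock advance for which $v$ is active. Thus $L(v)\le2p_q$ by (4).

If $q=J(v)$, then $L(v)\le2/v^2$. Otherwise $v$ survives a round of price $p_{q+1}$, and $L(v)\le4p_{q+1}$. Using $w(v)\le w(F_v)\le M$ in the first case and Lemma 3(c) in the second, we obtain
$$16MT\le4M+4K. \tag{5}$$

Next we bound
$$U=\sum_{r\text{ late}}p_{j(r)}\,w\big(B_r\cap A^*_{t(r)}\big).$$
A tensor belongs to at most one batch per level. If $u\le t_0$ is counted in $U$, then $u\in A^*_{t_0}$ by Lemma 1(a). Since $\sum_jp_j=4$, these tensors contribute at most $4M$ in total.

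Now let $u>t_0$ be counted. Let $p$ be the largest price at which this happens, say at step $t$. Then $u$ contributes at most $2p\,w(u)$. By Lemma 1(a), $u\in A^*_{t'}$ for all $u\le t'\le t$. All rounds in these steps are late, and by (4) they advance the clock by more than $p$. So the tensors $u>t_0$ contribute at most
$$2\sum_{r\text{ late}}\Delta_r\,w\big(A^*_{t(r)}\big)\le2MT.$$

By (5), $U\le4M+(M+K)/2$. Summing Lemma 3(d) over the late rounds gives $K\le17M+D+U$. Rearranging proves the lemma. ∎

**Lemma 6.** For every $x\ge0$, $\Pr[D>(1+2x)M]\le2e^{-x}$.

*Proof.* Let $h_r(v)$ be the probability that $v^-\in Y_r$, conditioned on the history before $Y_r$ is drawn. Set it to zero if $v\notin R_r$. Put $S(v)=\sum_rh_r(v)$. We have
$$3\sum_{j\ge0}2^{-k_j}\le\frac32\sum_{j\ge0}\frac1{(j+2)^2}<1 .$$
So Lemmas 2(iii) and 4 give $\sum_rf_r(v)\le w(v)(S(v)+1)$. Hence
$$D\le M+\sum_{v\in C^*}w(v)S(v).$$

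Fix $v$. Let $g_r=1$ if $v^-\in Y_i$ for some round $i\le r$, and let $g_r=2$ otherwise. Once $g_r=1$, all later values $h_i(v)$ vanish by Lemma 3(b). Before that, a round with $h_r(v)=h$ multiplies
$$g_r\exp\Big(\tfrac12\sum_{i\le r}h_i(v)\Big)$$
by a factor with conditional mean $e^{h/2}(1-h/2)\le1$. This quantity is therefore a supermartingale starting at 2. The number of rounds is bounded, so $\mathbb E\,e^{S(v)/2}\le2$.

The set $C^*$ does not depend on the random choices, and its weights $w(v)/M$ sum to at most 1. Convexity gives
$$\mathbb E\exp\Big(\frac1{2M}\sum_{v\in C^*}w(v)S(v)\Big)\le2 .$$
Markov's inequality completes the proof. ∎

We can now combine the components.

**Theorem 1.** In the model of Definitions 1 and 2, let $\rho=\max\{4,W/M\}\le\max\{4,n\}$. Algorithm 1 is online and re-evaluates each tensor at most once. For every graph and every $x\ge0$, with probability at least $1-3e^{-x}$ its peak memory is
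$$O\big((1+x)\,M\log\log\rho\big).$$
In particular, its expected peak memory is $O(M\log\log\rho)$. If the sizes are polynomially bounded in $n$, the total search time is $(n+m)^{1+o(1)}$.

*Proof.* At the end of each forward step, the active set has size at most $K$. The next evaluation adds at most $M$. By Lemma 1(a), the final GCs also satisfy $w(A_t(C))\le K$ for every $t$. The gradient buffers add at most $M$. So the peak in both passes is at most
$$w(C)+K+M. \tag{6}$$

Put $\Lambda=\sum_r(k_{j(r)}+2)\kappa_r$. By Lemmas 2(ii) and 3(a), $w(X_r)$ lies in $[0,M]$ and has conditional mean at most $(k_{j(r)}+2)\kappa_r$. Since $e^y\le1+2y$ on $[0,1]$, the quantity
$$\exp\Big(\frac1M\sum_{i\le r}\big(w(X_i)-2(k_{j(i)}+2)\kappa_i\big)\Big)$$
is a supermartingale. Hence
$$\Pr[w(C)>2\Lambda+xM]\le e^{-x}. \tag{7}$$

Let $j_0=\lceil\log\rho\rceil$ and $\lambda=k_{j_0}+2=O(\log\log\rho)$. Levels up to $j_0$ contribute at most $\lambda K$ to $\Lambda$. The batches of level $j_0+i$ are disjoint, so by Lemma 3(a) their flow values sum to at most $p_{j_0+i}W\le2^{1-i}M$. Also $k_{j_0+i}\le k_{j_0}+2i$. Therefore
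$$\Lambda\le\lambda K+M\sum_{i\ge1}(\lambda+2i)2^{1-i}\le\lambda(K+4M).$$
By Lemmas 5 and 6, $K\le(45+4x)M$ except with probability $2e^{-x}$. Together with (6) and (7), this proves the tail bound. Integrating it gives the expectation.

For the running time, note that a tensor outside $C$ is active exactly when it is live or has an active consumer. Reference counts therefore maintain $A$ in $O(n+m)$ total time. Keep $A$ as an ordered list, of which each region is a suffix, and keep the $O(n\log n)$ alarms in a priority queue. There are $O(\log n)$ levels, so by Lemma 4 all networks can be built in total time $O((n+m)\log n)$.

Each round solves $O(\log\log n)$ flow problems. No arc carries more than $W$, and scaling by $2^{j+k_j}$ makes the finite capacities integral. By [3], minimum-cost flow on $m'$ arcs takes deterministic time $m'^{1+o(1)}\log Q$ when costs are bounded integers and capacities and demands are integers of magnitude at most $Q$. Here $Q$ is polynomial in $n$. Summing over the rounds gives the bound. ∎

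Spare memory can also be used to reduce recomputation.

**Corollary 1.** Suppose a budget $M'\ge M$ is given, and each operation reveals its running time when it arrives. With at most $2M'$ additional memory, the online algorithm spends no more time on re-evaluation than any schedule of Definition 1 with peak memory at most $M'$.

*Proof.* Rank the tensors seen so far by decreasing ratio of time to size, breaking ties by index. Keep the shortest prefix $P$ whose size reaches $M'$, or all tensors if there is none. A tensor that leaves $P$ never returns, and $w(P)\le M'+M\le2M'$. By the fractional knapsack bound, the final $P$ has at least the total time of any set of size at most $M'$. A competing schedule must re-evaluate everything outside such a set, namely its memory at the end of the forward pass. Run the backward pass from $C\cup P$. ∎

## 6. Comparison with Other Search Spaces

### 6.1 Segments

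**Proposition 1.** There are graphs with $n=2N$ vertices and a unique topological order such that $M=O(N)$, while the size of the GCs plus the largest segment is:

- $\Omega(N^2)$ for every division into independent segments, as in [5];
- $\Omega(N^{3/2})$ for every division by lower sets with stored boundaries, as in [12].

*Proof.* Take the path $a_1\to b_1\to a_2\to\dots\to a_N\to b_N$ and add the edges $a_i\to b_{i+1}$. Each $a_i$ is *heavy*, of size $N$, and each $b_i$ has size 1. With all $b_i$ as GCs, at most two tensors are active. So $\Phi\le3N$ and $M\le6N$.

In a division into independent segments, each weak component of $G-C$ is adjacent to at most two GCs. Suppose the first and last heavy vertices of a component are $a_i$ and $a_j$, with $3\le i\le j<N$. Each of the disjoint pairs
$$\{b_{i-1},a_{i-2}\},\qquad\{b_i,a_{i-1}\},\qquad\{b_{j+1},a_{j+1}\}$$
then contains an adjacent GC: the first member if it is outside the component, and the second otherwise. This is impossible. So every component with a heavy vertex contains $a_1$, $a_2$ or $a_N$, and the objective is at least $N^2/3$.

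Lower sets in this graph are prefixes. The boundary of a proper nonempty prefix contains its last heavy vertex. A division into $q$ parts therefore stores at least $(q-1)/2$ heavy vertices and has a part with at least $N/q$ of them. ∎

### 6.2 Reordering Online

We now let the backward steps follow any reverse topological order. Gradient buffers are defined from that order, and each tensor may still be re-evaluated at most once.

**Theorem 2.** For infinitely many $n$, every randomized online algorithm has a graph with $n$ vertices on which its expected peak memory is $\Omega(\sqrt{\log n/\log\log n})$ times that of the best schedule with the same forward order and any backward order. This holds even if the algorithm may choose its own backward order.

*Proof.* Let $q\ge4$ be a power of two, and put
$$r=8\log q,\qquad h=qr,\qquad d=qh,\qquad N=2^d.$$
Then $r\le d$ and $2^r\ge d^2$. The graph consists of $q$ consecutive blocks, each built on the cube $\{0,1\}^d$.

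For each cube edge $e$ there is a source $x_e$ of size $dh$, whose only consumer $x'_e$ has size 1. Each cube point $y$ is a tensor of size $h$, with inputs $x'_e$ for its $d$ incident edges. The points are executed in lexicographic order. The pair $x_e,x'_e$ is executed just before the first endpoint of $e$.

Next a direction $a\in\{1,\dots,d\}$ is drawn uniformly, independently for each block. List the points as $y_1,\dots,y_N$ in lexicographic order, after rotating the coordinates so that $a$ comes first. The block ends with a chain $u_1\to\dots\to u_N$ of unit tensors and the edges $y_i\to u_i$. The chains of successive blocks are joined end to start. Thus $n=q(d+2)N$ and $q=\Theta(\sqrt{\log n/\log\log n})$.

*The offline schedule.* Take as GCs all $u_i$, and all $x'_e$ in the first $r$ rotated directions. Their total size is at most $qrN=hN$. Fewer than $N$ cube edges cross any lexicographic prefix, since the direction of place value $2^i$ contributes at most $2^i$. The forward pass thus needs at most $2hN+(N+d)+dh\le5hN$ memory.

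For the backward pass, reverse the following topological order. Within each block, visit in order the $2^r$ subcubes obtained by fixing the first $r$ rotated coordinates. For each subcube list one group: its incident pairs $x_e,x'_e$ not yet listed, then its points, then their chain vertices. Every tensor that is not a GC has all its consumers in its own group. So each active set lies in one group, and has size at most
$$2^{-r}N\big(d(dh+1)+h\big)\le3hN.$$
By Lemma 1(c), the peak memory is at most $8hN$.

*The online algorithm.* Let $H$ be its peak memory, and fix a block. Call an edge $e$ *stored* if $x_e$ or $x'_e$ is in memory just before $u_1$ is revealed. The stored edges are independent of $a$. So the number $s$ of stored edges in direction $a$ satisfies $\mathbb E s\le\mathbb EH/d$.

Consider an edge $e=\{y_i,y_j\}$ in direction $a$, with $i\le N/2<j$. Suppose $e$ is not stored, and $y_j$ is not in memory at the end of the forward pass. Then $y_j$ is re-evaluated after the forward pass and before the backward step of $u_{N/2+1}$. This forces $x'_e$, and hence $x_e$, to be re-evaluated before that step. But $x_e$ is needed again for the backward step of $x'_e$, which follows those of $y_i$ and $u_i$. So $x_e$ is in memory at the backward step of $u_{N/2+1}$. There are therefore at most $H/(dh)$ such edges.

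It follows that at least $N/2-s-H/(dh)$ points of this block are in memory at the end of the forward pass. Summing over blocks gives
$$\frac{\mathbb EH}{h}\ \ge\ q\Big(\frac N2-\frac{\mathbb EH}{d}-\frac{\mathbb EH}{dh}\Big).$$
Since $d=qh$, we get $\mathbb EH\ge qhN/6$. Some fixed choice of directions therefore gives ratio at least $q/48$. ∎

### 6.3 Reordering Offline

We use the directed balanced separator algorithm of Agarwal et al. [1]. Given a digraph with $N$ nodes and nonnegative arc weights, it runs in randomized polynomial time and finds, with high probability, a partition $(U_1,U_2)$ with both sides of size $\Omega(N)$. The weight from $U_1$ to $U_2$ is $O(\sqrt{\log N})$ times the minimum over partitions with both sides of size at least $N/3$.

**Theorem 3.** Let $M^\circ$ be the smallest peak memory over all forward orders, all backward orders and all schedules with at most one re-evaluation per tensor. Given the whole graph, a randomized polynomial-time algorithm finds, with high probability, such a schedule with peak memory $O(M^\circ\log^{3/2}n)$.

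*Proof.* Give each vertex three events, $\mathrm{open}(v)$, $\mathrm{ready}(v)$ and $\mathrm{close}(v)$. An order $\prec$ of the events is *valid* if it satisfies these constraints:

- $\mathrm{open}(v)$ and $\mathrm{ready}(v)$ precede $\mathrm{close}(v)$, for every $v$;
- $\mathrm{open}(u)\prec\mathrm{ready}(v)$ and $\mathrm{close}(v)\prec\mathrm{close}(u)$, for every edge $(u,v)$.

Its GC set is $C=\{v:\mathrm{open}(v)\prec\mathrm{ready}(v)\}$. Its *width* is the largest total size of vertices that are opened and not yet closed.

Given a valid order, number the vertices in reverse order of closing. Every member of $F_t$ opens before $\mathrm{close}(t)$. The inputs of a vertex $v\notin C$ open before $v$ does. So all of $A_t(C)$ is open just before $\mathrm{close}(t)$, and $\Phi(C)$ is at most $w(C)$ plus the width. By Lemma 1(c), it suffices to bound these two quantities.

The proof of Lemma 1(b) does not use the forward order. It therefore gives a backward order and a set $C^*$ satisfying that lemma with $M^\circ$ in place of $M$. We turn them into a *reference order*. Open $C^*$ first, and then follow Lemma 1(c). Write $\mathrm{ready}(v),\mathrm{open}(v)$ when $v$ is evaluated. Write $\mathrm{close}(t)$ at backward step $t$, preceded by $\mathrm{ready}(t)$ if $t\in C^*$. This order is valid, has GC set $C^*$, and has width at most $2M^\circ$.

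By trying powers of two, assume we know $Z\in[2M^\circ,4M^\circ]$. Let $\alpha=O(\sqrt{\log n})$ bound the ratio of [1] on at most $3n$ nodes. We order a set $U$ of events recursively. For a parameter $\gamma$, use those of the following arcs that have both ends in $U$:

- $\mathrm{open}(v)\to\mathrm{ready}(v)$, of weight $w(v)/\gamma$;
- $\mathrm{open}(v)\to\mathrm{close}(v)$, of weight $w(v)/Z$;
- $y\to x$, of weight $3\alpha$, for each constraint $x\prec y$.

Try $\gamma=Z/n,\,2Z/n,\,4Z/n,\dots$ until the algorithm of [1] returns a partition of weight at most $2\alpha$. Place $U_1$ before $U_2$, and recurse on both. No arc of the third kind is cut, so the final order is valid.

Let $\gamma(U)$ be the total size of those $v\in C^*$ whose open and ready events both lie in $U$. If $\gamma\ge\gamma(U)$, halving $U$ in the reference order has weight at most 2. So, with high probability, every accepted parameter satisfies $\gamma\le2\gamma(U)+Z/n$.

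Each split creates GCs of size at most $2\alpha\gamma$. There are fewer than $3n$ splits, the recursion has depth $O(\log n)$, and the sets at one depth are disjoint. Thus $w(C)=O(\alpha M^\circ\log n)$.

Finally, fix a gap in the final order. A vertex open across the gap had its open and close events separated by the split of a set containing that gap. There are $O(\log n)$ such sets, and each contributes size at most $2\alpha Z$. So the width is also $O(\alpha M^\circ\log n)$. ∎

## 7. Conclusion

For GCP training with one extra forward pass, a fixed execution order and prompt release of tensors, advance knowledge of the graph is worth at most a doubly logarithmic factor in expected memory. This holds on arbitrary computation graphs, and for polynomially bounded sizes the search takes almost linear time. Against schedules that reorder the backward pass, no such guarantee is possible.

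We do not know whether the factor $\log\log n$ is necessary in Theorem 1, or whether a deterministic algorithm can achieve it. The constants have not been optimized, and we have not evaluated the algorithm experimentally.
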